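# Rank reduction by sparse factorization priors: a phase transition and Bernstein–von Mises theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A common Bayesian route to a row-sparse, low-rank coefficient matrix is to factorize it with more columns than needed and let a shrinkage prior remove the surplus. We determine when this works. For a class of global–local priors that includes the horseshoe factorization of Chakraborty, Bhattacharya and Mallick, we derive the limiting shape of the posterior when the number $p$ of predictors grows with the sample size $n$ and the signal is fixed. The error covariance may be unknown, the global scales are random, and the likelihood need not be tempered. For almost every signal of rank $r\ge2$ with $q$ responses, the horseshoe has a phase transition at $p=n^{(q-2r+1)/(2r-2)}$, up to logarithmic factors. Below it, the surplus columns vanish and the posterior has the Gaussian limit of an oracle that knows the support and the rank. Above it, the posterior prefers the sparsest factorization to the one with fewest columns, and uses every column offered, up to the number of relevant predictors. Given that many columns, its limit is that of least squares on the support, with no rank reduction at all. We also give a prior, free of tuning parameters, that attains the oracle limit on both sides of the transition.

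**Short title:** Overfitted sparse factorizations

## 1 Introduction

Regressions with several responses and many predictors are often simplified in two ways at once: few predictors matter, and these act through few linear combinations. Penalized estimators for this structure and their rates are well understood (Bunea et al., 2012; Chen & Huang, 2012; Ma et al., 2014). A Bayesian treatment also offers a measure of uncertainty, but must deal with the unknown rank. Comparing ranks by marginal likelihood (Geweke, 1996) is costly. A popular alternative overfits the number of columns in a factorization and relies on the prior to switch off those that are not needed (Bhattacharya & Dunson, 2011; Alquier, 2013). Chakraborty et al. (2016) combined this idea with variable selection by giving each column of the left factor its own horseshoe prior (Carvalho et al., 2010). They bounded the prediction error of a fractional posterior, allowing $\log p$ to grow like a power of $n$, and reported credible intervals for individual coefficients.

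Their theory does not say whether the rank is actually reduced. The number of responses is fixed in it, so the rank affects the rate only through a constant. Nor does it justify the intervals. Both questions concern the limiting shape of the posterior.

Such limits are known in sparse regression for priors with point masses at zero (Castillo et al., 2015; Ning et al., 2020; Li & Lu, 2026), and for continuous priors with a small deterministic global scale (Song & Liang, 2017). Credible sets from the horseshoe with a random global scale have been studied for normal means (van der Pas et al., 2017). For low-rank models, Xie (2021) treats a sparse covariance matrix of known rank. Ohn et al. (2023) recover the number of factors with a prior that couples it to the sparsity, and Mauri & Dunson (2026) adapt to the rank by spectral shrinkage. Aoyagi & Watanabe (2005) found the order of the marginal likelihood of overfitted reduced-rank regression in fixed dimension under smooth priors. Closest in spirit is the work of Rousseau & Mengersen (2011), who determined when an overfitted mixture empties its extra components. We know of no corresponding result for overfitted sparse factorizations.

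In this article we obtain one. The irrelevant predictors drive all global scales towards zero, which has two effects. It suppresses the surplus columns, as intended. It also makes every nonzero loading expensive, and a matrix of low rank can be written with fewer nonzero loadings by using more columns. We identify the point at which the second effect overtakes the first, and the limit of the posterior on either side. In particular, when $p$ grows faster than every power of $n$, the horseshoe factorization keeps surplus columns for almost every signal of rank at least two. A small change to the prior removes the problem and gives credible intervals with nominal coverage and oracle length.

## 2 Sparse factorization priors

### 2.1 Model and prior specification

Let $Y=XC+E$, where $Y$ is $n\times q$, $X$ is a fixed $n\times p$ matrix with columns $X_j$, and the rows of $E$ are independent $\mathrm N(0,\Sigma)$. Write
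$$
C=BA^{\mathrm T}=\sum_{h=1}^m b_ha_h^{\mathrm T},\qquad B\in\mathbb R^{p\times m},\quad A\in\mathbb R^{q\times m}.
$$
The entries of $A$ are independent standard normal. The *entrywise prior* on $B$ is
$$
b_{jh}=\tau_h\lambda_{jh}z_{jh},\qquad z_{jh}\sim \mathrm N(0,1),\quad \lambda_{jh}\sim f,\quad \tau_h\sim g, \tag{1}
$$
with all variables independent. The density $g$ on $(0,\infty)$ is bounded and has a positive limit at zero. The density $f$ on $(0,\infty)$ is positive and differentiable, $xf'(x)/f(x)$ is bounded, and $f(x)\asymp x^{-1-\kappa}$ on $[1,\infty)$ for some $\kappa\in(0,2)$. The prior of Chakraborty et al. (2016) has half-Cauchy $f$ and $g$, so $\kappa=1$, and its default is $m=q$.

For fixed $\alpha\in(0,1]$, let $\Pi_{n,\alpha}$ be the posterior obtained from the prior $\Pi$ and the $\alpha$th power of the likelihood. The ordinary posterior is the case $\alpha=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $C_j$ for the $j$th row of $C$. For a set $S$ of predictors, $X_S$ collects the corresponding columns of $X$, and $C_S$, $B_S$ the corresponding rows of $C$, $B$.

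### 2.2 Sparse representations of a low-rank matrix

Let $\mathcal M$ be the manifold of $s\times q$ matrices of rank $r$. "Almost every" refers to its volume measure. The tangent space at $M_0\in\mathcal M$ is
$$
T_0=\{DM_0+M_0F: D\in\mathbb R^{s\times s},\ F\in\mathbb R^{q\times q}\}.
$$

A *$k$-term representation* $R$ of $M_0$ is a set of nonzero matrices $R_h=u_hv_h^{\mathrm T}$ $(h=1,\dots,k)$ that sum to $M_0$, with $u_1,\dots,u_k$ linearly independent. Its *size* is the total number of nonzero coordinates of the $u_h$. The first-order perturbations that preserve the zero pattern form the space
$$
T(R)=\Big\{\sum_h (D_hR_h+R_hF_h):\ D_h\in\mathbb R^{s\times s}\text{ diagonal},\ F_h\in\mathbb R^{q\times q}\Big\}.
$$
For $r\le k\le s$ put
$$
N_k=rs-k(r-1),\qquad d_k=rs+k(q-r).
$$
Thus $d_r=\dim\mathcal M$ and $d_s=sq$. To obtain a representation of size $N_k$ of a generic $M_0$, take its first $k$ rows as $v_1,\dots,v_k$, and express each remaining row through the first $r$. The next lemma shows that no smaller size is possible.

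**Lemma 1.** *For almost every $M_0\in\mathcal M$ there is $\eta>0$ such that the following hold for $r\le k\le s$.*

*(a) If $P$ is the orthogonal projector onto the span of $k$ independent vectors having fewer than $N_k$ nonzero coordinates in total, then $\|(I-P)M_0\|\ge\eta$.*

*(b) There are finitely many $k$-term representations of size $N_k$. For each, $T(R)$ contains $T_0$ and has dimension $d_k$.*

*(c) Let $U\in\mathbb R^{s\times k}$ have rank $k$ and exactly $N_k$ nonzero entries, let $V\in\mathbb R^{q\times k}$, and suppose $e=\|UV^{\mathrm T}-M_0\|\le\eta$. Then one of the representations in (b), suitably labelled, satisfies*
$$
\max_h\|u_hv_h^{\mathrm T}-R_h\|\le e/\eta,\qquad \operatorname{dist}\{UV^{\mathrm T}-M_0,\,T(R)\}\le e^2/\eta .
$$

The proof is in the supplementary material. A related count of degrees of freedom appears in dictionary learning (Sitharam et al., 2014). We call the representations in (b) *sparsest*.

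The lemma suggests how the posterior will behave. An extra column saves $r-1$ loadings and adds $q-r$ dimensions. We shall see that a loading of order one costs a factor $(pn^{\kappa/2})^{-1}$ in marginal likelihood, while a dimension costs $n^{-1/2}$. The odds in favour of an extra column should therefore be about
$$
\omega_n=(pn^{\kappa/2})^{r-1}\,n^{-(q-r)/2}. \tag{2}
$$

## 3 Concentration results

The data are generated from $P_0$, with parameters $(C_0,\Sigma_0)$. Let $L=\log(np)$, and let $K$ be a sufficiently large constant depending only on $(q,s,m,\kappa)$.

**Assumption 1** (True coefficient matrix). The integers $q,s,m,r$ are fixed, with $1\le r<\min(q,s,m)$. The rows of $C_0$ vanish outside a set $S$ of size $s$, and $C_{0,S}=M_0\in\mathcal M$ is fixed.

**Assumption 2** (Response covariance). The matrix $\Sigma_0$ is fixed and positive definite. The prior on $\Sigma$ is proper and independent of the other parameters. It is either the point mass at $\Sigma_0$, or has a density that is continuous and positive at $\Sigma_0$, on the positive definite matrices or on the diagonal ones.

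**Assumption 3** (Design matrix). We have $\|X_j\|^2=n$ for all $j$. For some fixed $\phi>0$, $X_J^{\mathrm T}X_J\succeq \phi nI$ whenever $|J|\le L^2$.

**Assumption 4** (Number of predictors). We have $L^K=o\{\min(n,p)^{1/2}\}$.

**Assumption 5** (Average correlation). The quantity $\mu_n=\|X_S^{\mathrm T}X_{S^c}\|/(np^{1/2})$ satisfies $L^K\mu_n\to0$.

Assumption 2 covers inverse-Wishart and inverse-gamma priors. Assumption 4 lets $p$ range from any positive power of $n$ to $\exp(n^\gamma)$ with $\gamma<1/(2K)$. Given Assumption 4, Assumptions 3 and 5 hold with probability tending to one for standardized Gaussian designs whose covariance has eigenvalues bounded away from zero and infinity. Assumption 5 is needed only for the Gaussian limits.

For a draw from the posterior, define the selected predictors and the number of active columns by
$$
\widehat S=\{j:\|C_j\|>n^{-1/4}\},\qquad \widehat k=\#\{h:\|b_h\|\,\|a_h\|>n^{-1/4}\}.
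$$
All limits of posterior quantities are in $P_0$-probability.

**Theorem 1.** *For almost every $M_0$, under the prior (1) and Assumptions 1–4, $\Pi_{n,\alpha}(\widehat S=S\mid Y)\to1$. Moreover:*

*(i) if $\omega_n\le L^{-K}$, then $\Pi_{n,\alpha}(\widehat k=r\mid Y)\to1$;*

*(ii) if $\omega_n\ge L^{K}$, then $\Pi_{n,\alpha}\{\widehat k=\min(s,m)\mid Y\}\to1$.*

The proofs of all theorems are in the Appendix. Signals of rank one always fall under (i). For the horseshoe and $r\ge2$, the transition is at
$$
p=n^{(q-2r+1)/(2r-2)}.
$$
Case (ii) then applies for every admissible $p$ if $q\le2r-1$, for every $p\ge n$ if $q<4r-3$, and for every $q$ if $\log p/\log n\to\infty$. Adding irrelevant predictors can thus move the inferred number of factors from $r$ to $\min(s,m)$, and tempering does not prevent this. Five of the nine combinations of $(p,q,r)$ simulated by Chakraborty et al. (2016) have $\omega_n>1$, although at $n=100$ this is only indicative.

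The theorem does not conflict with their prediction bound. Thresholding the singular values of $C$ can also still recover $r$. What changes is the uncertainty that the posterior reports, as we show next.

### 3.1 Limiting shape of the posterior

Let $\widehat M=(X_S^{\mathrm T}X_S)^{-1}X_S^{\mathrm T}Y$, and set
$$
\theta=n^{1/2}(C_S-M_0),\qquad W=n^{1/2}(\widehat M-M_0),\qquad \|U\|_n^2=n^{-1}\operatorname{tr}(U^{\mathrm T}X_S^{\mathrm T}X_SU\Sigma_0^{-1}).
$$
Under $P_0$, $W$ is standard Gaussian for the norm $\|\cdot\|_n$. For a subspace $T$ of $\mathbb R^{s\times q}$, let $\mathrm N_T$ be the distribution on $T$ with density proportional to $\exp(-\alpha\|\theta-W\|_n^2/2)$. Its centre is the projection of $W$ onto $T$. For $T=T_0$, this centre is to first order the rescaled error of the reduced-rank estimator that knows $S$ and $r$ (Anderson, 1999). Let $d_{\mathrm{BL}}$ be the bounded Lipschitz distance.

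**Theorem 2.** *For almost every $M_0$, under the prior (1) and Assumptions 1–5, there are data-dependent probability weights $\pi_R$, on the sparsest representations with at most $m$ terms, such that*
$$
d_{\mathrm{BL}}\Big\{\Pi_{n,\alpha}(\theta\in\cdot\mid Y),\ \sum_R\pi_R\,\mathrm N_{T(R)}\Big\}\to0 .
$$

*(i) If $\omega_n\le L^{-K}$, the mixture can be replaced by the oracle distribution $\mathrm N_{T_0}$.*

*(ii) If $\omega_n\ge L^K$, the weights concentrate on representations with $\min(s,m)$ terms. If also $m\ge s$, the mixture can be replaced by $\mathrm N_{\mathbb R^{s\times q}}$, the limit for unrestricted least squares on $S$.*

The total variance of $\mathrm N_T$ in the norm $\|\cdot\|_n$ is $\dim(T)/\alpha$. Across the transition this dimension jumps from $r(s+q-r)$ to $rs+\min(s,m)(q-r)$. A conservative choice of $m$ is therefore harmless below the transition, and costs $q-r$ dimensions per surplus column, up to $s$ columns, above it.

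### 3.2 A prior without the phase transition

The transition arises because (1) charges separately for each loading of a predictor that has already been selected. Consider instead the *rowwise prior*
$$
b_{jh}=\tau_h\lambda_jz_{jh},\qquad z_{jh}\sim\mathrm N(0,1),\quad\lambda_j\sim f,\quad \log\tau_h\sim\text{standard Cauchy}, \tag{3}
$$
with $A$ as before. Local scales shared within rows were used without a factorization by Bai & Ghosh (2018), and priors specified on the logarithmic scale by Schmidt & Makalic (2018). Given the scales, (3) is Gaussian, so the block updates of $A$ and $B$ in the sampler of Chakraborty et al. (2016) carry over.

**Theorem 3.** *For almost every $M_0$, under the prior (3) and Assumptions 1–4, $\Pi_{n,\alpha}(\widehat S=S,\ \widehat k=r\mid Y)\to1$. If Assumption 5 also holds, then*
$$
d_{\mathrm{BL}}\{\Pi_{n,\alpha}(\theta\in\cdot\mid Y),\ \mathrm N_{T_0}\}\to0 .
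$$
*No condition on $\omega_n$ is required.*

**Corollary 1.** *Let $\alpha=1$ and $j\in S$, and let Assumptions 1–5 hold. In the setting of Theorem 2(i) or Theorem 3, equal-tailed credible intervals for $C_{jl}$ have asymptotically nominal coverage and the length of the oracle interval. In the setting of Theorem 2(ii) with $m\ge s$, they have asymptotically nominal coverage and the length of the least squares interval.*

These results are pointwise in $M_0$, and we do not treat growing $s$ or $q$. The exceptional null set contains matrices with unusually sparse representations, such as those whose rows fall into $r\ge2$ groups of parallel vectors. It is avoided almost surely when $M_0$ is a product of Gaussian factors. We also do not identify the weights $\pi_R$ when $m<s$ in case (ii), or inside the window $L^{-K}<\omega_n<L^K$.

## Appendix

Lemmas S1–S7 are in the supplementary material. We write $a\lesssim b$ if $a$ is at most a constant times $b$ for large $n$. We write $a\lessapprox b$ if $a\lesssim L^cb$ for an exponent $c$ depending only on $(q,s,m,\kappa)$. Finitely many such exponents occur, and $K$ is chosen large in terms of them. Put
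$$
\delta=n^{-1/2},\qquad \varepsilon=\delta p^{-1/\kappa},\qquad w_k=\varepsilon^{\kappa N_k}\delta^{d_k},
$$
so that $w_{k+1}/w_k\asymp\omega_n$. From now on, $n$ and $p$ are rounded down to powers of two in the definitions of $\delta$, $\varepsilon$ and $L$. This changes them by bounded factors, and makes $(\delta,\varepsilon,L)$ range over a fixed countable set on which $\sum L^{-3}<\infty$.

Let $\sigma_i(\cdot)$ be the $i$th singular value, taken as zero beyond the dimensions. Let $\nu$ be the number of free parameters in $\Sigma$, let $\xi_{jh}=b_{jh}/\tau_h$, and let $E_0=Y-XC_0$. A set is *negligible* if its posterior probability tends to zero. With $K_1$ from Lemma S1 and $c_1$ from Lemma S3, define
$$
\begin{aligned}
\mathcal N&=\{\|X(C-C_0)\|\le K_1,\ \|\Sigma-\Sigma_0\|\le\delta\},\\
G&=\{\max_h\tau_h\le L^{c_1}\varepsilon,\ \max_h\|a_h\|\le L,\ \|C_S-M_0\|\le L^{c_1}\delta,\ \|\Sigma-\Sigma_0\|\le L^{c_1}\delta\},\\
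\mathcal A&=\{\max_j\|X_j^{\mathrm T}E_0\|\le Ln^{1/2},\ \|n^{-1}E_0^{\mathrm T}E_0-\Sigma_0\|\le L\delta\}.
\end{aligned}
$$
By Lemma S3, $P_0(\mathcal A)\to1$ and $G^c$ is negligible. By Lemma S2, so is every set of prior probability $o\{\Pi(\mathcal N)\}$. We assume throughout that any $r$ rows of $M_0$ are independent, as is true almost everywhere.

### Proof of Theorem 1

**Step 1: a lower bound on the number of large loadings.** Let $k(B)$ be the number of singular values of $B_S$ above $L^{-2}$. Consider a point of $G$ with $k(B)=k$, for large $n$. Since $1\lesssim\sigma_r(C_S)\lesssim L\sigma_r(B_S)$, we have $r\le k\le\min(s,m)$.

Lemma S5 gives a set $H$ of $k$ columns with $\sigma_k(B_{S,H})\gtrsim L^{-2}$, whose span has a projector $P_H$ satisfying $\|(I-P_H)B_S\|\lesssim L^{-2}$. Hence
$$
\|(I-P_H)M_0\|\lesssim L^{c_1}\delta+L^{-1}\to0 .
$$
Let $B^\circ$ be $B_{S,H}$ with all entries of modulus at most $L^{-3}$ set to zero. This preserves the rank and changes the projector by $O(L^{-1})$. By Lemma 1(a), $B^\circ$ has at least $N_k$ nonzero entries. Thus $G$ is covered by the events
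$$
\mathcal H_k=\{\max_h\tau_h\le L^{c_1}\varepsilon,\ k(B)=k,\ \text{at least $N_k$ entries of $B_S$ exceed $L^{-3}$ in modulus}\}.
$$

**Step 2: prior probabilities.** Let $\mathcal H_k'$ be the part of $\mathcal H_k$ on which more than $N_k$ entries of $B_S$ exceed $\delta L^{-2}$ in modulus. Given $\tau$ with $\max_h\tau_h\le L^{c_1}\varepsilon$, the entries are independent, and each exceeds $x$ in modulus with probability $\lessapprox(\varepsilon/x)^\kappa$. Since $g$ is bounded and $(\varepsilon/\delta)^\kappa\asymp1/p$,
$$
\Pi(\mathcal H_k)\lessapprox\varepsilon^{m+\kappa N_k},\qquad \Pi(\mathcal H_k')\lessapprox p^{-1}\varepsilon^{m+\kappa N_k}.
$$
On $\mathcal H_k$ the product in Lemma S6 is $\lessapprox\delta^{(k-r)(q-r)}=\delta^{d_k-d_r}$. For almost every $M_0$ we obtain
$$
\Pi(G\cap\mathcal H_k)\lessapprox\varepsilon^m\delta^\nu w_k,\qquad \Pi(G\cap\mathcal H_k')\lessapprox p^{-1}\varepsilon^m\delta^\nu w_k .
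$$
Lemma S1 gives $\Pi(\mathcal N)\gtrsim\varepsilon^m\delta^\nu\max_kw_k$. Therefore $\Pi(G)\lessapprox\Pi(\mathcal N)$, and every $G\cap\mathcal H_k'$ is negligible. In case (i), $w_k\lesssim L^{-K}w_r$ for $k>r$, so $\{k(B)\ne r\}$ is negligible. In case (ii), $\{k(B)\neq\min(s,m)\}$ is negligible in the same way.

**Step 3: the form of a typical draw.** On $(G\cap\mathcal H_k)\setminus\mathcal H_k'$, the matrix $B^\circ$ has exactly $N_k$ nonzero entries, and all other entries of $B_S$ are at most $\delta L^{-2}$ in modulus. Hence $\|C_S-B^\circ A_H^{\mathrm T}\|\lesssim\delta/L$. Lemma 1(c) gives a sparsest $k$-term representation $R$, labelled by $H$ and padded with $R_h=0$ for $h\notin H$, such that
$$
\max_{h\le m}\|b_{S,h}a_h^{\mathrm T}-R_h\|\lessapprox\delta,\qquad \operatorname{dist}\{\theta,T(R)\}\lesssim 1/L. \tag{4}
$$
Lemma S4 applies, and gives $\|b_{S^c,h}\|\,\|a_h\|\lessapprox\delta$ for all $h$ outside a negligible set. The rows of $M_0$, and the terms of its finitely many sparsest representations, are nonzero. Thus $\widehat S=S$ and $\widehat k=k(B)$ outside a negligible set. $\square$

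### Proof of Theorem 2

We use a change of variables of the kind employed by Castillo & Rousseau (2015). For each labelled sparsest representation $R$, let $G_R$ be the subset of $G$ on which (4) and the bounds of Lemma S4 hold. These finitely many sets are disjoint for large $n$, and the complement of their union is negligible.

It suffices to argue along an arbitrary sequence of data $Y\in\mathcal A$ for which the posterior probability of that complement tends to zero. Passing to a subsequence, we may assume that $\|\cdot\|_n$ converges to a norm $\|\cdot\|_*$.

Fix $R$. Let $P$ be the orthogonal projector onto $T(R)$ for $\|\cdot\|_n$, and put $x=P(\theta-W)$. Fix $U=\sum_h(D_hR_h+R_hF_h)\in T(R)$. Let $\Phi$ be the map
$$
\lambda_{jh}\mapsto(1+n^{-1/2}D_{h,jj})\lambda_{jh}\quad(j\in S),\qquad a_h\mapsto(I+n^{-1/2}F_h^{\mathrm T})a_h,
$$
which leaves all other coordinates of $(\tau,\lambda,z,A,\Sigma)$ unchanged.

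The Jacobian of $\Phi$ is $1+O(\delta)$. On $G_R$, it changes the prior density by a factor $1+O(\delta L^2)$, since the logarithmic derivative of $f$ with respect to $\log\lambda$ is bounded and $\|a_h\|\le L$. By (4), $\|\theta\circ\Phi-\theta-U\|\lessapprox\delta$. Lemma S7 then shows that the log-likelihood changes by $-\langle U,x\rangle_n-\|U\|_n^2/2+o(1)$, uniformly on $G_R$. For bounded $\psi\ge0$, a change of variables gives
$$
\int_{\Phi(G_R)}\psi(x)\,d\Pi_{n,\alpha}
=\{1+o(1)\}\int_{G_R}\psi\{x+U+o(1)\}\,e^{-\alpha\langle U,x\rangle_n-\alpha\|U\|_n^2/2}\,d\Pi_{n,\alpha}. \tag{5}
$$

Take $\psi=1$ and let $U$ run over a basis of $T(R)$ and its negative. The left side is at most one, so the laws of $x$ under the posterior restricted to $G_R$ are tight. Let $\varrho$ be a subsequential limit.

For large $n$, $\Phi(G_R)$ does not meet $G_{R'}$ for any $R'\ne R$. The left side of (5) is therefore at most $\int_{G_R}\psi(x)\,d\Pi_{n,\alpha}+o(1)$. For continuous $\psi\ge0$ of compact support, we conclude that
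$$
\int\psi(x+U)\,e^{-\alpha\langle U,x\rangle_*-\alpha\|U\|_*^2/2}\,\varrho(dx)\le\int\psi\,d\varrho .
$$
This says that every translate of the locally finite measure $e^{\alpha\|x\|_*^2/2}\varrho(dx)$ on $T(R)$ is bounded by the measure itself. Using both $U$ and $-U$, the measure is translation invariant, and so is a multiple of Lebesgue measure. Thus $\varrho$ is a multiple of the centred Gaussian law with density proportional to $e^{-\alpha\|x\|_*^2/2}$.

By (4), $\theta=PW+x+o(1)$ on $G_R$. This proves the mixture approximation, with $\pi_R$ proportional to the posterior probability of $G_R$, summed over labellings. The proof of Theorem 1 determines the number of terms in cases (i) and (ii). By Lemma 1(b), $T(R)=T_0$ when there are $r$ terms, and $T(R)=\mathbb R^{s\times q}$ when there are $s$. $\square$

### Proof of Theorem 3

**Step 1: the surplus scales are small.** Put $\tau_*=\max_h\tau_h$. The event $\max_{j\in S,h}|z_{jh}|>L$ has prior probability $O(e^{-L^2/2})=o\{\Pi(\mathcal N)\}$, and we discard it. The rows of $M_0$ are nonzero, so the rest of $G$ lies in
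$$
\mathcal H=\{\tau_*\le L^{c_1}\varepsilon,\ \tau_*\lambda_j\ge L^{-3}\text{ for all }j\in S\}.
$$
We have $\Pi(\mathcal H)\lessapprox\varepsilon^{\kappa s}$. Lemmas S6 and S1 give $\Pi(G)\lessapprox\delta^{\nu+d_r}\varepsilon^{\kappa s}\lessapprox\Pi(\mathcal N)$, so Lemma S4 applies.

Now let $t=L^c$, and intersect $\mathcal H$ with one of the following events:

- $\sigma_{r+1}(B_S)>t\delta$;
- $\tau_*\lambda_j>t$ for some $j\in S$;
- some square submatrix of $(z_{jh})_{j\in S,\,h\le m}$ has a singular value below $1/t$.

The bound from Lemma S6 gains a factor $t^{-1}$, $t^{-\kappa}$ or $t^{-1}$ respectively, up to powers of $L$ that do not depend on $c$. For large $c$, all three events are negligible.

Outside them, let $H$ index the $r$ largest $\tau_h$. Consider any $r+1$ rows of $B_S$ and the $r+1$ columns with largest $\tau_h$. This submatrix shows that
$$
t\delta\ge\sigma_{r+1}(B_S)\ge L^{-3}t^{-1}\max_{h\notin H}\tau_h/\tau_* .
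$$
Hence $\tau_h\le L^{c_2}\delta\tau_*$ for $h\notin H$ and some $c_2$, and $\|b_h\|\,\|a_h\|\lessapprox\delta$ for those $h$. The other $r$ columns are active, since $\sigma_r(C_S)\gtrsim1$. With Lemma S4, this proves the first assertion. Let $G_H$ be the subset of $G$ on which all these bounds hold with the given $H$.

**Step 2: a shift.** On $G_H$, write
$$
\theta=\theta^\circ+\Xi,\qquad \Xi=n^{1/2}\sum_{h\notin H}b_{S,h}a_h^{\mathrm T}.
$$
Both terms have norm $\lessapprox1$. The matrix $B_{S,H}A_H^{\mathrm T}$ has rank $r$, so $\operatorname{dist}(\theta^\circ,T_0)\lessapprox\delta$.

For $U\in T_0$, write $U=DM_0+M_0F$ with $(D,F)$ linear in $U$. Let $\Lambda=\operatorname{diag}(\lambda_j:j\in S)$, whose condition number is $\lessapprox1$. Let $\Phi_U$ act on the columns $h\in H$ by
$$
z_{S,h}\mapsto\Lambda^{-1}(I+n^{-1/2}D)\Lambda z_{S,h},\qquad a_h\mapsto(I+n^{-1/2}F^{\mathrm T})a_h .
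$$
Uniformly on $G_H$ and over $\|U\|\lessapprox1$, its Jacobian and its effect on the prior density are $1+o(1)$, and $\|\theta\circ\Phi_U-\theta-U\|\lessapprox\delta$.

**Step 3: the surplus columns fall below the noise level.** Fix $\tau_H$. Let $I_+$ and $I_-$ be the sets of values of $(\tau_h)_{h\notin H}$ whose coordinates are all at most $L^{c_2}\delta\tau_*$ and $L^{-c_3}\delta\tau_*$ respectively. Choose $c_3$ so that scales in $I_-$, together with the other bounds defining $G_H$, give $\|\Xi\|\le1/L$.

Under (3), $\Pi(\tau_h\le y)\sim\{\pi\log(1/y)\}^{-1}$ as $y\to0$. Also $\log\{1/(\delta\tau_*)\}\gtrsim L$. Hence $\Pi(I_+\setminus I_-)/\Pi(I_-)\to0$, uniformly over $\tau_*\le L^{c_1}\varepsilon$.

Take a point of $G_H$ and replace its surplus scales by a value in $I_-$, which changes $\Xi$ to $\Xi'$. Then apply $\Phi_U$ with $U=P(\Xi-\Xi')$, where $P$ is the orthogonal projector onto $T_0$ for $\|\cdot\|_n$. The new value $\theta'$ satisfies $\|P(\theta'-\theta)\|\lessapprox\delta$ and $(I-P)\theta'=o(1)$. Therefore, on $\mathcal A$,
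$$
\|\theta'-W\|_n^2\le\|\theta-W\|_n^2+(\|W\|_n+1)^2+o(1).
$$
Lemma S7 applies, because the old and new surplus scales are both $\lessapprox\delta\varepsilon$.

For fixed old and new scales, $U$ does not depend on the coordinates that $\Phi_U$ moves, so we may change variables in those coordinates. Integrate over old scales in $I_+\setminus I_-$, average over new scales in $I_-$, and integrate over $\tau_H$. This gives
$$
\Pi_{n,\alpha}\{G_H,\ (\tau_h)_{h\notin H}\notin I_-\mid Y\}\le 2e^{(\|W\|_n+1)^2}\sup_{\tau_*\le L^{c_1}\varepsilon}\frac{\Pi(I_+\setminus I_-)}{\Pi(I_-)}.
$$
The right side tends to zero in probability, as $W$ is tight. Thus $\operatorname{dist}(\theta,T_0)=o(1)$ outside a negligible set.

Finally, $\Phi_U$ does not change $\tau$, and so preserves $H$. The argument from (5) onwards now applies with $T_0$ and $\Phi_U$ in place of $T(R)$ and $\Phi$. $\square$

### Proof of Corollary 1

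In each case the limit is a single law $\mathrm N_T$ with $T\supseteq T_0$. The functional $\theta\mapsto\theta_{jl}$ is nonzero on $T_0$, because row $j$ of $M_0$ is nonzero. Under $\mathrm N_T$ it is normal, with mean $(P_TW)_{jl}$ and a variance $v_n$ bounded away from zero and infinity. Under $P_0$, $(P_TW)_{jl}\sim\mathrm N(0,v_n)$. Convergence in $d_{\mathrm{BL}}$ to this normal law implies convergence of the quantiles, which gives both claims. $\square$

## References

Alquier, P. (2013). Bayesian methods for low-rank matrix estimation: short survey and theoretical study. In *Algorithmic Learning Theory*, 309–323.

Anderson, T. W. (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. *Ann. Statist.* 27, 1141–1154.

Aoyagi, M. & Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18, 924–933.

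Bai, R. & Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global–local shrinkage priors. *J. Multivariate Anal.* 167, 157–170.

Bhattacharya, A. & Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98, 291–306.

Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bunea, F., She, Y. & Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40, 2359–2388.

Carvalho, C. M., Polson, N. G. & Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Castillo, I. & Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2353–2383.

Castillo, I., Schmidt-Hieber, J. & van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

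Chakraborty, A., Bhattacharya, A. & Mallick, B. K. (2016). Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. arXiv:1612.00877.

Chen, L. & Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *J. Am. Statist. Assoc.* 107, 1533–1545.

Ghosal, S., Ghosh, J. K. & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Hong, Y. P. & Pan, C.-T. (1992). Rank-revealing QR factorizations and the singular value decomposition. *Math. Comp.* 58, 213–232.

Li, H. & Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Ma, Z., Ma, Z. & Sun, T. (2014). Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922.

Mauri, L. & Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

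Ning, B., Jeong, S. & Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26, 2353–2382.

Ohn, I., Lin, L. & Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.

Pinelis, I. F. & Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 143–148.

Rousseau, J. & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc. B* 73, 689–710.

Schmidt, D. F. & Makalic, E. (2018). Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321.

Sitharam, M., Tarifi, M. & Wang, M. (2014). An incidence geometry approach to dictionary learning. In *Proc. Canadian Conference on Computational Geometry*.

Song, Q. & Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

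van der Pas, S., Szabó, B. & van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. *Bayesian Anal.* 12, 1221–1274.

Xie, F. (2021). Euclidean representation of low-rank matrices and its statistical applications. arXiv:2103.04220.

# Supplementary material

## Convention

We keep the notation of the Appendix, and $c_0$ denotes a small positive constant that may change between lines. Assumptions 1–4 are in force, and the lemmas apply to both priors unless stated otherwise.

Under either prior, the rows of $\xi$ are independent of each other and of $(\tau,A,\Sigma)$. Each entry is symmetric, satisfies $\Pi(|\xi_{jh}|>x)\lesssim x^{-\kappa}$, and has density $\gtrsim|x|^{-1-\kappa}$ for $|x|\ge1$. Since $\kappa<2$, truncation and Chebyshev's inequality give, for any fixed vectors $v_j$,
$$
\Pi\Big(\Big\|\sum_j\xi_{jh}v_j\Big\|>x\Big)\le\sum_jE\min(1,\xi_{jh}^2\|v_j\|^2/x^2)\lesssim x^{-\kappa}\sum_j\|v_j\|^\kappa. \tag{S.1}
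$$
Let $Q$ be the joint law of the parameters and $Y$ when the parameters are drawn from the prior.

## S.1 Proof of Lemma 1

We use three facts about semialgebraic sets (Bochnak et al., 1998, Ch. 2). Semialgebraic maps do not increase dimension. The frontier of a nonempty set, meaning its closure minus the set, has smaller dimension than the set. A discrete semialgebraic set is finite.

Identify subspaces with their orthogonal projectors. For a pattern $\Omega\subset\{1,\dots,s\}\times\{1,\dots,k\}$, consider the matrices of rank $k$ whose nonzero entries are exactly $\Omega$. Let $\mathcal P_\Omega$ be the set of tuples $(\ell_1,\dots,\ell_k,\mathcal V)$ consisting of the lines spanned by the columns of such a matrix, together with their span. If nonempty, $\mathcal P_\Omega$ is a semialgebraic manifold of dimension $|\Omega|-k$ with compact closure.

Let $\mathcal Z$ be the union of the closures of the $\mathcal P_\Omega$ with $|\Omega|<N_k$ and the frontiers of those with $|\Omega|=N_k$. Its dimension is less than $N_k-k=r(s-k)$. The matrices of rank $r$ with columns in a given $k$-dimensional space form a set of dimension $r(k+q-r)$. So the members of $\mathcal M$ whose columns lie in some $\mathcal V$ occurring in $\mathcal Z$ form a set of dimension less than
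$$
r(s-k)+r(k+q-r)=d_r .
$$
Exclude this null set. Part (a) follows by compactness.

Now let $|\Omega|=N_k$. Let $\mathcal I$ be the set of pairs consisting of a point of $\mathcal P_\Omega$ and an $s\times q$ matrix $M$ with columns in $\mathcal V$. It is a manifold of dimension $N_k-k+kq=d_k$. Coordinates on it are given by $M=UV^{\mathrm T}$, where $U$ has pattern $\Omega$ and one entry of each column is fixed at one. The submanifold $\mathcal I_r$ on which $V$ has rank $r$ has dimension $d_r$.

By Sard's theorem, almost every $M_0$ is a regular value of the projection $\mathcal I_r\to\mathcal M$. Its fibre is then discrete, and hence finite. No $v_h$ vanishes at a point of the fibre. For $k=r$ this follows from the rank. For $k>r$, deleting such a term would contradict (a), since $N_k-1<N_{k-1}$. The fibre points, over all $\Omega$, are thus the labelled representations in (b).

At a fibre point, the differential of $\mathcal I\to\mathbb R^{s\times q}$ is $(\dot U,\dot V)\mapsto\dot UV^{\mathrm T}+U\dot V^{\mathrm T}$. Its image is $T(R)$, and this contains $T_0$ by regularity. Suppose $\dot UV^{\mathrm T}+U\dot V^{\mathrm T}=0$. As $U$ has full column rank, $\dot V^{\mathrm T}$ vanishes on the kernel of $V^{\mathrm T}$, so $(\dot U,\dot V)$ is tangent to $\mathcal I_r$. The differential is bijective there, so $(\dot U,\dot V)=0$. This proves (b), and shows that the projection from $\mathcal I$ is an embedding near each fibre point.

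Finally, take a sequence in $\mathcal I$ with $M\to M_0$. Along a subsequence, its components in $\mathcal P_\Omega$ converge in the closure. The limiting $\mathcal V$ contains the columns of $M_0$, so the limit is not in the frontier. The subsequence therefore converges to a fibre point. The terms $u_hv_h^{\mathrm T}$ are smooth functions on $\mathcal I$, so (c) follows from the local embedding and Taylor's theorem. $\square$

## S.2 Prior concentration results

**Lemma S1.** *There is a constant $K_1$ such that*
$$
\Pi(\mathcal N)\gtrsim\varepsilon^m\delta^\nu\max_{r\le k\le\min(s,m)}w_k\ \text{ under (1)},\qquad \Pi(\mathcal N)\gtrsim L^{-2m}\varepsilon^{\kappa s}\delta^{\nu+d_r}\ \text{ under (3)}.
$$
*In both cases $-\log\Pi(\mathcal N)\lesssim L$.*

*Proof.* The condition on $\Sigma$ has probability of order $\delta^\nu$. If all $\tau_h\le2c_0\varepsilon$, then by (S.1) we have $\max_h\|X_{S^c}b_{S^c,h}\|\le1$ with conditional probability at least $1/2$. It remains to arrange that $A$ is bounded and $\|C_S-M_0\|\lesssim\delta$.

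Take $S=\{1,\dots,s\}$ and let $y_1,\dots,y_s$ be the rows of $M_0$. For $j>r$, write $y_j=\sum_{h\le r}\gamma_{jh}y_h$. All $\gamma_{jh}$ are nonzero, because any $r$ rows are independent.

Under (1), fix $k$ and impose the following conditions in turn.

- All $\tau_h$ lie in $[c_0\varepsilon,2c_0\varepsilon]$. This has probability $\gtrsim\varepsilon^m$.
- For $h\le k$, $b_{hh}\in[1,2]$ and $\|a_h-y_h/b_{hh}\|\le\delta$. This has conditional probability $\gtrsim(\varepsilon^\kappa\delta^q)^k$.
- For $k<j\le s$ and $h\le r$, $|b_{jh}-\gamma_{jh}b_{hh}|\le\delta$. This has conditional probability $\gtrsim(\varepsilon^\kappa\delta)^{r(s-k)}$.
- All other entries of $B_S$ are at most $\delta$ in modulus, and $\|a_h\|\le1$ for $h>k$. This has conditional probability $\gtrsim1$.

The product of these bounds is $\varepsilon^mw_k$.

Under (3), require $\tau_h\in[c_0\varepsilon,2c_0\varepsilon]$ for $h\le r$, $\tau_h\le c_0\varepsilon\delta$ for $h>r$, and $\varepsilon\lambda_j\in[1,2]$ for $j\in S$. This has probability $\gtrsim L^{-2m}\varepsilon^{\kappa s}$. With conditional probability $\gtrsim1$, the last $m-r$ columns have $\|a_h\|\le1$ and contribute $O(\delta)$ to $C_S$.

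The first $r$ columns of $B_S$ then have independent normal entries with variances of order one. Require their top $r\times r$ block $B_1$ to be within $1/2$ of the identity, and their remaining block to be within $\delta$ of $(\gamma_{jh})B_1$. Require $(a_1,\dots,a_r)^{\mathrm T}$ to be within $\delta$ of $B_1^{-1}(y_1,\dots,y_r)^{\mathrm T}$. This has conditional probability $\gtrsim\delta^{r(s-r)+rq}=\delta^{d_r}$. $\square$

The next lemma is a version of a standard argument (Ghosal et al., 2000).

**Lemma S2.** *A set $\mathcal E$ of parameters is negligible if $\Pi(\mathcal E)=o\{\Pi(\mathcal N)\}$. A set $\mathcal E$ that may also depend on $Y$ is negligible if $Q(\mathcal E)\lesssim e^{-c_0L^2}$.*

*Proof.* Let $\mathcal L$ be the likelihood ratio with respect to $P_0$. On $\mathcal N$, the mean and variance of $\log\mathcal L$ under $P_0$ are $O\{\|X(C-C_0)\|^2+n\|\Sigma-\Sigma_0\|^2\}=O(1)$. Jensen's inequality gives $\int\mathcal L^\alpha\,d\Pi\ge\Pi(\mathcal N)e^{-O_P(1)}$.

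The $P_0$-expectation of $\int_{\mathcal E}\mathcal L^\alpha\,d\Pi$ is at most $\Pi(\mathcal E)$ in the first case. In the second it is at most $Q(\mathcal E)^\alpha$, again by Jensen's inequality. Apply Markov's inequality and Lemma S1. $\square$

## S.3 Localization of the posterior

**Lemma S3.** *We have $P_0(\mathcal A)\to1$, and $G^c$ is negligible for some $c_1$ depending only on $\kappa$.*

*Proof.* If $E$ has independent $\mathrm N(0,\Sigma)$ rows with $\Sigma$ bounded, Gaussian and chi-squared tail bounds give
$$
\max_j\|X_j^{\mathrm T}E\|\le Ln^{1/2},\qquad\|n^{-1}E^{\mathrm T}E-\Sigma\|\le L\delta \tag{S.2}
$$
outside an event of probability $O(e^{-c_0L^2})$. This proves the first claim.

In Steps 1–3 we work under $Q$. By Lemma S2, we may discard $\mathcal A^c$ and events of probability $O(e^{-c_0L^2})$. Put $\rho_h=\tau_h\|a_h\|$, $\ell=\lfloor L^2/(2m)\rfloor$ and $c=2+3/\kappa$. Under (3), read $\lambda_{jh}$ as $\lambda_j$.

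**Step 1.** Suppose $\rho_h>L^c\varepsilon$. Given $(\tau,A)$, the number of $j$ with $\rho_h\lambda_{jh}\ge L^2\delta$ is binomial with mean $\gtrsim L^3$. We may therefore assume that there is a set $J$ of $\ell$ such indices.

Condition on the noise and on all parameters except $(z_{jh})_{j\in J}$. The vector $n^{-1/2}X_J^{\mathrm T}E_0a_h/\|a_h\|$ is an affine function of these $\ell$ standard normal variables. By Assumption 3, its linear part has determinant at least $(\phi L^2)^\ell$. On $\mathcal A$ the vector lies in $[-L,L]^\ell$, which has conditional probability at most $\{2/(\phi L)\}^\ell\le e^{-\ell}$. We may thus assume that $\rho_h\le L^c\varepsilon$ for all $h$.

**Step 2.** Given $(\tau,A)$, call an entry large if $\rho_h|\xi_{jh}|>L^c\delta$. This has probability $O(1/p)$, so we may assume that each column has at most $\ell$ large entries.

The vectors $\rho_h\xi_{jh}X_j$, set to zero at the large entries, are independent over $j$ and symmetric. Their norms are at most $b\lesssim L^c$, and their second moments sum to $v\lesssim L^{2c}$, by the second inequality in (S.1). Bernstein's inequality in Hilbert space (Pinelis & Sakhanenko, 1986) bounds the probability that their sum has norm above $x$ by $2\exp\{-x^2/(2v+2bx/3)\}$. Take $x=L^{c+2}$.

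Let $C'$ be formed from the large entries alone. We may now assume that $C'$ has at most $m\ell$ nonzero rows, that $\|X(C-C')\|\lessapprox1$, and that $\|C_S-C'_S\|\lessapprox\delta$.

**Step 3.** Suppose $\sigma_1(\Sigma)>4\sigma_1(\Sigma_0)$. Applying Anderson's inequality along the leading eigenvector of $\Sigma$, the conditional probability of $\mathcal A$ is at most $\operatorname{pr}(\chi_n^2\le n/2)\le e^{-c_0n}$. We may therefore assume that $\Sigma$ is bounded and that $E=Y-XC$ satisfies (S.2).

On $\mathcal A$ we then have $\max_j\|X_j^{\mathrm T}X(C-C_0)\|\le2Ln^{1/2}$, and so $\max_j\|X_j^{\mathrm T}X(C'-C_0)\|\lessapprox n^{1/2}$. The matrix $C'-C_0$ has at most $L^2$ nonzero rows, so Assumption 3 gives $\|C'-C_0\|\lessapprox\delta$. It follows that $\|C_S-M_0\|\lessapprox\delta$ and $\|X(C-C_0)\|\lessapprox1$. Since $E_0=E+X(C-C_0)$, comparison of the two sample covariances gives $\|\Sigma-\Sigma_0\|\lessapprox\delta$.

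**Step 4.** The likelihood depends on $(\tau_h,a_h)$ only through $\tau_ha_h$. The conditional density of $\|a_h\|$ given $\tau_ha_h$ is therefore the same under the posterior as under the prior. It is proportional to
$$
x^{q-2}e^{-x^2/2}\,g(\rho_h/x)/g(\rho_h),
$$
where $g$ is the density of $\tau_h$. Under either prior and for small $\rho_h$, the last ratio is $\lesssim1+x^2$ for all $x>0$, and $\gtrsim1$ on $[1,2]$. As $q\ge2$, the event $\|a_h\|\notin[1/L,L]$ is negligible. Hence $\tau_h\le L^{c+1}\varepsilon$ outside a negligible set. $\square$

**Lemma S4.** *Suppose $\Pi(G)\lessapprox\Pi(\mathcal N)$, and put $x_h=\varepsilon X_{S^c}\xi_{S^c,h}$. Outside a negligible set, for all $h$,*
$$
\varepsilon\|\xi_{S^c,h}\|\lessapprox\delta,\qquad\|x_h\|\lessapprox1,\qquad\delta\|X_S^{\mathrm T}x_h\|\lessapprox\mu_n,\qquad\|E_0^{\mathrm T}x_h\|\lessapprox1 .
$$

*Proof.* By (S.1), the first three quantities exceed $t\delta$, $t$ and $t\mu_n$ with prior probability $\lesssim t^{-\kappa}$. For the third we use $\sum_{j\notin S}(\|X_S^{\mathrm T}X_j\|/n)^\kappa\le p\mu_n^\kappa$, which follows from Jensen's inequality. These events are independent of $G$ under the prior. By Lemmas S2 and S3, they are negligible when $t$ is a large power of $L$.

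On the rest of $G$ we have $\|X(C-C_0)\|\lessapprox1$. Under $Q$, given the parameters, $E_0^{\mathrm T}x_h$ is then Gaussian with mean and standard deviations $\lessapprox1$. The last bound follows from the second part of Lemma S2. $\square$

## S.4 Prior mass near a generic low-rank matrix

The following fact on column selection is due to Hong & Pan (1992). We include the short proof.

**Lemma S5.** *Let $B$ be a matrix of rank at least $k$. There is a set $H$ of $k$ columns, whose span has orthogonal projector $P_H$, such that $\sigma_k(B_H)\gtrsim\sigma_k(B)$ and $\|(I-P_H)B\|\lesssim\sigma_{k+1}(B)$. The constants depend only on the dimensions of $B$.*

*Proof.* Write $B=UDV^{\mathrm T}+B'$, where the first term is the singular value decomposition truncated at rank $k$. By the Cauchy–Binet formula, some $k\times k$ submatrix $V_H$ of $V$ has determinant bounded away from zero, and hence bounded inverse. The first claim follows from $U^{\mathrm T}B_H=DV_H^{\mathrm T}$. The second follows from
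$$
B-B_H(V_H^{\mathrm T})^{-1}V^{\mathrm T}=B'-B'_H(V_H^{\mathrm T})^{-1}V^{\mathrm T}. \qquad\square
$$

**Lemma S6.** *Let $\mathcal H$ be a family of events, indexed by $(\delta,\varepsilon,L)$ and not depending on $M_0$. Suppose that they are determined by $\tau$ and the variables $\lambda,z$ in the rows $S$. For almost every $M_0$,*
$$
\Pi(G\cap\mathcal H)\lessapprox\delta^{\nu+d_r}\int_{\mathcal H}\ \prod_{i=r+1}^{\min(s,m)}\min\Big\{1,\frac{\delta}{\sigma_i(B_S)}\Big\}^{q-r}\,d\Pi .
$$

*Proof.* Fix $B_S$ with singular values $\sigma_i$, and put $x=L^{c_1}\delta$. By rotation invariance, $B_SA^{\mathrm T}$ has the singular values of a matrix with rows $\sigma_ig_i$, where the $g_i$ are independent $\mathrm N(0,I_q)$. We claim that
$$
\Pi\{\sigma_{r+1}(C_S)\le x\mid B_S\}\lesssim\prod_{i>r}\min(1,x/\sigma_i)^{q-r}. \tag{S.3}
$$
This is trivial if $B_S$ has rank at most $r$. Otherwise, Lemma S5 applied to the transpose shows that on this event all rows are within $O(x)$ of the span of some $r$ of them. Given those $r$ rows, the others do so independently, with probabilities $\lesssim\min(1,x/\sigma_i)^{q-r}$. The product is largest when the chosen rows are the first $r$. A union bound gives (S.3).

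Let $\mathcal K\subset\mathcal M$ be compact. For any $C_S$, the set $\{M_0\in\mathcal K:\|C_S-M_0\|\le x\}$ has volume $\lesssim x^{d_r}$, and is empty unless $\sigma_{r+1}(C_S)\le x$. Let $J$ denote the integral in the statement. Since $A$ is independent of the variables defining $\mathcal H$, Fubini's theorem and (S.3) give
$$
\int_{\mathcal K}\Pi(\mathcal H,\ \|C_S-M_0\|\le x)\,dM_0\lesssim L^{c}\delta^{d_r}J
$$
for some $c$. Divide by $L^{c+3}\delta^{d_r}J$ and sum over the countable set of indices, omitting those with $J=0$, for which $\Pi(\mathcal H)=0$. As $\sum L^{-3}<\infty$, the sum of the integrands is finite for almost every $M_0\in\mathcal K$. For such $M_0$,
$$
\Pi(\mathcal H,\ \|C_S-M_0\|\le x)\lesssim L^{c+3}\delta^{d_r}J
$$
at all indices. The condition on $\Sigma$ in $G$ contributes an independent factor $\lessapprox\delta^\nu$. Finally, $\mathcal M$ is a countable union of compact sets. $\square$

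## S.5 Expansion of the likelihood

**Lemma S7.** *Let Assumption 5 hold and let $Y\in\mathcal A$. Consider a point of $G$ that satisfies the bounds of Lemma S4. Consider a second point with the same $\Sigma$ and $\xi_{S^c}$, for which $\|\theta'\|\lessapprox1$ and $\max_h\|\tau_h'a_h'-\tau_ha_h\|\lessapprox\delta\varepsilon$. The log-likelihood at the second point minus that at the first is*
$$
\tfrac12\big(\|\theta-W\|_n^2-\|\theta'-W\|_n^2\big)+o(1),
$$
*uniformly over such pairs.*

*Proof.* We have $X(C-C_0)=n^{-1/2}X_S\theta+\Delta$, where $\Delta=\varepsilon^{-1}\sum_h\tau_hx_ha_h^{\mathrm T}$. Up to a function of $(Y,\Sigma)$, the log-likelihood equals
$$
-\frac1{2n}\operatorname{tr}\{(\theta-W)^{\mathrm T}X_S^{\mathrm T}X_S(\theta-W)\Sigma^{-1}\}
-n^{-1/2}\operatorname{tr}(\theta^{\mathrm T}X_S^{\mathrm T}\Delta\Sigma^{-1})
+\operatorname{tr}\{(E_0-\Delta/2)^{\mathrm T}\Delta\Sigma^{-1}\}.
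$$
By Lemma S4, the second term is $\lessapprox\mu_n$ in modulus at both points, and the third changes by $\lessapprox\delta$. On $\mathcal A$ we have $\|W\|\lessapprox1$, so replacing $\Sigma$ by $\Sigma_0$ in the first term changes it by $\lessapprox\delta$. All these errors tend to zero by Assumptions 4 and 5. $\square$
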